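# The biobjective combinatorial bandit: the computational price of approximate lexicographic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\epsilon$ lexicographic regret over $T$ rounds when the arms are allocations in $\{0,1\}^d$, both expected rewards are linear, and a linear optimization oracle is available. Planning and single-objective learning are tractable in this model. We show that lexicographic learning nevertheless has a statistical–computational gap, and we determine its worst-case size up to factors polynomial in $d$ and $\log T$. The gap is governed by a geometric parameter of the arm set, its slack ratio. Given a bound $\kappa$ on this ratio, a polynomial-time algorithm has regret $1/\epsilon$ in the first objective and $\sqrt T+\min\{\sqrt T/\epsilon,\kappa/\epsilon^2\}$ in the second. With unlimited computation, $\kappa$ can be replaced by 1. Unless NP = RP, no polynomial-time learner whose first regret is at most $\epsilon T/8$ improves the second bound, for $\epsilon\le1/8$, $T\ge\epsilon^{-2}$, and $T,\kappa$ polynomial in $d$. Consequently, the optimal rate without tolerance is $T^{2/3}$ statistically, but $\min\{\kappa^{1/3}T^{2/3},T^{3/4}\}$ in polynomial time if NP ≠ RP. For matchings, matroids and paths in acyclic graphs, the algorithm attains the statistical rate.

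**Key words:** Multiarmed bandit, lexicographic optimality, combinatorial allocation, statistical–computational gap, scalarization

## 1. Introduction

Many applications of the multiarmed bandit (MAB) have two objectives of unequal priority. A cognitive radio, for example, must protect the primary user before it pursues its own throughput. Tekin [1] modeled this by allowing a tolerance $\epsilon$ in the first objective, while requiring each selected arm to match the lexicographic optimal arm in the second. Up to logarithms and the dependence on the number of arms, his algorithm ALEX has regret $\sqrt T+1/\epsilon^2$ in the second objective.

The simple alternative to such an algorithm is scalarization, which runs a single-objective learner on the first reward plus about $\epsilon$ times the second. This gives regret $\sqrt T/\epsilon$. The benefit of treating the objectives lexicographically is therefore that the cost of a small tolerance is additive instead of multiplicative. If the tolerance itself is charged as regret and then tuned, the two rates become $T^{2/3}$ and $T^{3/4}$.

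ALEX inspects every arm in every round. Once several users share the channels [2], the number of allocations is exponential, although linear functions of the allocation can still be maximized quickly. That ability suffices to compute the lexicographic optimum from known means, and it suffices for scalarization. We ask whether it also suffices to keep the advantage of ALEX.

The answer depends on the *slack ratio* of the arm set, which is the largest ratio between the distances of two arms from the hyperplane of a facet containing neither. Table 1 summarizes the results.

**Table 1.** Optimal worst-case rates, up to factors polynomial in $d$ and $\log T$. The polynomial-time lower bounds assume NP ≠ RP. Theorem 3 and Corollary 1 give the parameter ranges.

| Learner and arm sets | Regret in objective 2, when the $\epsilon$ regret in objective 1 is at most $\epsilon T/8$ | Regret in both objectives, no tolerance |
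|---|---|---|
| Unlimited computation, all sets | $\sqrt T+1/\epsilon^2$ | $T^{2/3}$ |
| Polynomial time, slack ratio at most $\kappa$ | $\sqrt T+\min\{\sqrt T/\epsilon,\kappa/\epsilon^2\}$ | $\min\{\kappa^{1/3}T^{2/3},T^{3/4}\}$ |
| Polynomial time, all sets | $\sqrt T/\epsilon$ | $T^{3/4}$ |

On general arm sets, then, scalarization is optimal among polynomial-time learners even though it is statistically suboptimal. The arm sets that prove this are specially constructed. Standard allocation problems have $\kappa\le d$, and there our algorithm attains the statistical rate in polynomial time. We also show that the dependence on $\kappa$ disappears if the first objective has a known gap between its optimal and suboptimal arms.

## 2. Related work

Lexicographic objectives were studied in the contextual MAB in [3], and $\epsilon$ lexicographic regret was defined in [1]. Hüyük and Tekin [4] proved upper and lower bounds of order $T^{2/3}$ for a related regret without tolerance. The same exponent arises in bandits with a cost subsidy [5]. The first row of Table 1 is the linear counterpart of these results, and serves here as the benchmark.

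Later work treats Lipschitz [6], linear [7] and low-rank [8] rewards, with bounds that depend on a parameter limiting the trade-off between objectives. In particular, [8] compares scalarization with lexicographic filtering. Its notion of efficiency concerns estimator updates, and its filter evaluates every candidate arm. We make no trade-off assumption.

Oracle-based algorithms for scalar linear bandits go back to [9, 10]. Our exploration routine uses the barycentric spanners of [9], reweighted by estimated gaps in the spirit of [11]. Fixing constraints with large dual multipliers is an idea of Tardos [12]. The projection step in Theorem 2 resembles the termination procedure of interior-point methods [13].

Trade-offs between samples and computation are known in supervised learning [14, 15]. Computational obstacles to statistically easy learning are also known in reinforcement learning [16] and in other bandit models [17, 18]. Our lower bound borrows two general ideas: placing a computational hint where it takes many samples to read, as in [14], and hiding a solution inside a tractable combinatorial family, as in [19].

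Relative to these works, the new contributions are a gap for two lexicographic objectives and matching bounds on its size in terms of the geometry of the arm set.

## 3. Problem formulation

### 3.1. System model

The arm set is a nonempty set $\mathcal A\subseteq\{0,1\}^d$. The first coordinate of every arm equals 1, so affine and linear functions on $\mathcal A$ coincide. In round $t\le T$, the learner selects $a(t)\in\mathcal A$ and observes
$$r^i(t)=\mu^i_{a(t)}+\nu^i(t),\qquad i\in\{1,2\}.$$
The unknown means $\mu^i_a\in[-1,1]$ are linear in $a$. Given the past and $a(t)$, each $\nu^i(t)$ has mean zero and is 1-sub-Gaussian.

### 3.2. Approximate lexicographic optimality and regret

Let $a_*$ maximize $\mu^2_a$ among the maximizers of $\mu^1_a$, and write $\mu^i_*=\mu^i_{a_*}$. Following [1], define
$$\Delta^1_{a,\epsilon}=[\mu^1_*-\mu^1_a-\epsilon]_+,\qquad \Delta^2_a=[\mu^2_*-\mu^2_a]_+,$$
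$$\mathrm{Reg}^1_\epsilon=\sum_{t=1}^T\Delta^1_{a(t),\epsilon},\qquad \mathrm{Reg}^2=\sum_{t=1}^T\Delta^2_{a(t)}.$$
Because of the positive parts, a surplus in one round cannot offset a deficit in another. Our lower bound uses this feature of the definition. The regret without tolerance satisfies
$$\mathrm{Reg}^1_\epsilon\le \mathrm{Reg}^1_0\le \mathrm{Reg}^1_\epsilon+\epsilon T.\tag{1}$$

### 3.3. Computation and the slack ratio

An *oracle* for a finite set returns a maximizer of any given rational linear function over that set. The learner knows $d,T,\epsilon$ and has an oracle for $\mathcal A$. It is *efficient* if it is a randomized algorithm whose running time is polynomial in $d$, $T$ and the encoding length of its inputs and observations. An oracle call counts as one step.

A *slack function* of a facet of $\mathrm{conv}(\mathcal A)$ is an affine function $s$ that is nonnegative on this polytope and vanishes on it exactly at the facet. On $\mathcal A$, it is unique up to scale. The *slack ratio* is
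$$\kappa(\mathcal A)=\max_{\text{facets}}\ \frac{\max\{s(a):a\in\mathcal A\}}{\min\{s(a):a\in\mathcal A,\ s(a)>0\}},$$
with $\kappa(\mathcal A)=1$ for a single arm. The learner is given a bound $\kappa\ge\kappa(\mathcal A)$, possibly infinite.

If the polytope is described by equations and by integer inequalities whose slacks on $\mathcal A$ are at most $k$, then $\kappa(\mathcal A)\le k$. The classical descriptions [20] therefore give $\kappa(\mathcal A)=1$ for bipartite matchings and for source–destination paths in directed acyclic graphs. They give $\kappa(\mathcal A)\le d$ for general matchings, matroids and intersections of two matroids. We write
$$\Phi=\min\{\sqrt T/\epsilon,\ \kappa/\epsilon^2\}.$$

## 4. The learning algorithm

The algorithm, Face-restricted Lexicographic Exploration (FLEX), scalarizes only until it can identify a face of $\mathrm{conv}(\mathcal A)$ with two properties. Every arm on the face meets the tolerance, and some arm on it has second reward at least $\mu^2_*$. From then on, FLEX maximizes the second objective over that face.

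Both stages use the same routine. For a confidence level $\delta\in(0,1)$, put
$$L=\lceil\log(2T/\delta)\rceil,\qquad B=512d^2L,\qquad D=dB.$$
A *spanner* of a set of vectors is a linearly independent subset in terms of which every vector of the set has coefficients in $[-2,2]$.

**Routine PHASES.** The input is an arm set $Y$ and a scalar reward. Set $\hat f_0=0$. Phase $k=0,1,\dots$ lasts $D4^k$ rounds and proceeds as follows.

1. Find $\hat a_k\in\arg\max_Y\hat f_k$. Put $\hat g_k(a)=\hat f_k(\hat a_k)-\hat f_k(a)$ and $\rho_k(a)=\hat g_k(a)+2^{-k}$.
2. Find arms $b_1,\dots,b_r$ such that the vectors $b_j/\rho_k(b_j)$ form a spanner of $\{a/\rho_k(a):a\in Y\}$.
3. Select each $b_j$ exactly $\lceil B/\rho_k(b_j)^2\rceil$ times. Select $\hat a_k$ in the remaining rounds.
4. Let $\hat f_{k+1}$ be the linear function on $\mathrm{span}(Y)$ whose value at each $b_j$ is the sample mean of its batch in step 3.

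Step 3 fits in the phase because $r\le d$ and $\rho_k\ge2^{-k}$.

**Algorithm 1 (FLEX).** The inputs are $T,\epsilon,\delta,\kappa$. The algorithm stops after round $T$.

1. Run PHASES on $\mathcal A$ with reward $(1-\epsilon/4)r^1+(\epsilon/4)r^2$ for $K=\lceil\log_2(16d\kappa/\epsilon)\rceil$ phases.
2. Write $\hat g_K$ as a sum of at most $d$ slack functions $s_j$, and set
$$F=\{a\in\mathcal A:\ s_j(a)=0\text{ for every }j\text{ with }\max\nolimits_{\mathcal A}s_j>\kappa2^{-K}\}.$$
3. Run PHASES on $F$ with reward $r^2$.

The *exhaustive variant* takes $\kappa=1$ and $F=\{a:\hat g_K(a)\le2^{-K}\}$. It lists $\mathcal A$ explicitly, which is possible in exponential time because one oracle call decides whether a given binary vector is an arm.

## 5. Regret analysis

We first analyze FLEX. We then construct the hard arm sets and use them to prove the matching lower bound.

### 5.1. Upper bounds

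We use two published algorithmic results.

**Lemma 1** *Let $Y\subset\mathbb Q^d$ be a finite set of vectors of polynomial encoding length, given by an oracle. The following can be computed in polynomial time:*

*(a) a spanner of $Y$ [9];*

*(b) for any rational linear $f$, at most $d$ slack functions of $\mathrm{conv}(Y)$ whose sum equals $\max_Yf-f$ on $Y$. This is a basic optimal dual solution [21, Theorems 6.4.9 and 6.5.14].*

**Lemma 2** *FLEX is efficient. If $\kappa\ge\kappa(\mathcal A)$, then*
$$\{a:\hat g_K(a)\le2^{-K}\}\subseteq F\subseteq\{a:\hat g_K(a)\le d\kappa2^{-K}\}.\tag{2}$$

**Proof** If $\max s_j>\kappa2^{-K}$, then every positive value of $s_j$ on $\mathcal A$ exceeds $2^{-K}$. Since $s_j\le\hat g_K$, the first inclusion follows. On $F$, each $s_j$ is at most $\kappa2^{-K}$, which gives the second.

To optimize over $F$, subtract from the objective a large multiple of the slack functions that define $F$. A multiplier of polynomial length suffices.

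To apply Lemma 1(a) in PHASES, we must maximize $\langle w,a\rangle/\rho_k(a)$. This maximum exceeds $z$ exactly when $\max_a(\langle w,a\rangle-z\rho_k(a))>0$. The ratios are rationals of polynomial length, so binary search finds an exact maximizer with polynomially many calls. Encoding lengths do not accumulate across phases, since each $\hat f_{k+1}$ interpolates fresh sample means at binary vectors. □

Suppose that PHASES runs on a reward with mean $f:Y\to[-1,1]$ and 1-sub-Gaussian noise. Both stages meet this condition, since a convex combination of 1-sub-Gaussian variables is 1-sub-Gaussian. Let $g=\max_Yf-f$.

Let $\mathcal E$ be the event that every completed batch has sample mean within $\rho_k(b_j)/(16d)$ of $f(b_j)$. Given the past, a batch fails this condition with probability at most $2e^{-L}$. There are at most $T$ batches in total, so $\Pr(\mathcal E)\ge1-\delta$.

**Lemma 3** *On $\mathcal E$, the following hold for PHASES.*

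*(a) For every $k$, $|\hat g_k-g|\le g/2+2^{-k}$ on $Y$.*

*(b) The sum of $g(a(t))$ over phase $k$ is at most $6D2^k$. For any $\gamma>0$, the arms with $g>\gamma$ contribute at most $12D/\gamma$ to this sum.*

*(c) Within $T$ rounds, at most $L$ phases start and $\sum_tg(a(t))\le24\sqrt{DT}$.*

**Proof** (a) The case $k=0$ holds because $g\le2$. The claim for $k$ implies
$$g/2\le\rho_k\le3g/2+2^{1-k}.\tag{3}$$
Every arm has an expansion $a=\sum_jc_j\rho_k(a)b_j/\rho_k(b_j)$ with $|c_j|\le2$. Therefore
$$|\hat f_{k+1}-f|\le\rho_k/8\le3g/16+2^{-k}/4.$$
It follows that $|\max\hat f_{k+1}-\max f|\le2^{-k}/4$. Hence $|\hat g_{k+1}-g|\le3g/16+2^{-k-1}$.

(b) By (3), $\rho_k\le5$, so the batch of $b_j$ has size at most $2B/\rho_k(b_j)^2$. Its contribution is at most
$$4B/\rho_k(b_j)\le\min\{4B2^k,\ 8B/g(b_j)\}.$$
Also $g(\hat a_k)\le2^{1-k}$, so the remaining rounds contribute at most $\min\{2D2^k,4D/g(\hat a_k)\}$. Summing these bounds proves both claims.

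(c) If only phase 0 starts, at most $\min\{D,T\}$ rounds are played, and the sum is at most $2\sqrt{DT}$. If the last phase to start is $k\ge1$, then $D4^{k-1}\le T$. Thus $k+1\le\log_4T\le L$, and the sum is at most $12D2^k\le24\sqrt{DT}$. □

**Theorem 1** *Let $0<\epsilon\le1$ and $\kappa\ge\kappa(\mathcal A)$. With probability at least $1-\delta$, FLEX satisfies*
$$\mathrm{Reg}^1_\epsilon\le\frac{64DL}{\epsilon},\qquad 
\mathrm{Reg}^2\le24\sqrt{DT}+\min\left\{\frac{96\sqrt{DT}}{\epsilon},\ \frac{768\,dD\kappa}{\epsilon^2}\right\}.$$
*The exhaustive variant satisfies these bounds with $\kappa=1$ on every arm set. For $\delta=1/T$, the bounds hold in expectation after adding 2.*

**Proof** Work on $\mathcal E$, and let $g$ be the gap function of the first stage. Comparison with $a_*$ gives
$$g(a)\ge(1-\epsilon/4)(\mu^1_*-\mu^1_a)+(\epsilon/4)(\mu^2_*-\mu^2_a).$$
The first difference is nonnegative and the second is at least $-2$. Therefore
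$$\Delta^2_a\le4g(a)/\epsilon,\qquad \Delta^1_{a,\epsilon}\le\tfrac43[g(a)-\epsilon/4]_+.\tag{4}$$
By Lemma 3(b) with $\gamma=\epsilon/4$, each of the at most $L$ phases of the first stage costs at most $64D/\epsilon$ in objective 1. The sum of $g$ over this stage is at most $\min\{24\sqrt{DT},6D2^K\}$, and $2^K\le32d\kappa/\epsilon$. By (4), the cost of the stage in objective 2 is at most the stated minimum.

For $a\in F$, (2) and (3) give $g(a)\le2(d\kappa+1)2^{-K}\le\epsilon/4$. So the second stage costs nothing in objective 1.

An arm with $g(a)=0$ belongs to $F$ by Lemma 3(a) and (2), and has $\mu^2_a\ge\mu^2_*$ by (4). Hence $\Delta^2_b\le\max_F\mu^2-\mu^2_b$ for every $b\in F$. By Lemma 3(c), the second stage costs at most $24\sqrt{DT}$ in objective 2.

The argument used $F$ only through (2), which the exhaustive variant satisfies by definition. The expectation bounds follow because each regret is at most $2T$. □

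The next theorem shows that exact ties in the first objective cause no computational difficulty, provided that there are no near ties.

**Theorem 2** *Suppose that the learner knows $\Delta\in(0,1]$ such that $\mu^1_*-\mu^1_a$ is either zero or at least $\Delta$ for every arm. Then, whatever the slack ratio, an efficient learner achieves with probability at least $1-\delta$*
$$\mathrm{Reg}^1_0=O(d^7L/\Delta^2),\qquad \mathrm{Reg}^2=O(d^7L/\Delta^2+\sqrt{DT}).$$

**Proof** Put $\eta=\Delta/(11d^2)$. Select each arm of a spanner of $\mathcal A$ exactly $\lceil8d^2L/\eta^2\rceil$ times. With probability at least $1-\delta$, these batches have errors at most $\eta/(2d)$ in objective 1, and all later batches satisfy $\mathcal E$. Interpolation then estimates $\mu^1$ within $\eta$ on $\mathcal A$. It suffices to compute from this estimate an oracle for $F_*=\arg\max\mu^1$, and to run PHASES on $F_*$ with reward $r^2$.

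The estimated best arm $a_0$ lies in $F_*$. Let $z(a)$ be the coordinates of $a-a_0$ in a spanner of $\mathcal A-a_0$, so that $\|z(a)\|_2\le2\sqrt d$. Then $\mu^1_a-\mu^1_*=\langle\vartheta,z(a)\rangle$ for a vector $\vartheta$, and we know $\hat\vartheta$ with $\|\hat\vartheta-\vartheta\|_\infty\le2\eta$.

Let $W$ be the span of $z(a)$ over the arms of $F_*$ found so far, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Note that $\Pi\vartheta=\vartheta$. For each coordinate $j$ and each sign, maximize $\langle v,z(a)\rangle$ with
$$v=\Pi(\hat\vartheta\pm3\eta d\,e_j).$$
We have $|\langle v-\vartheta,z(a)\rangle|\le10\eta d^{3/2}<\Delta$. Arms outside $F_*$ thus have negative value, while $a_0$ has value zero. So every call returns an arm of $F_*$.

If some $a\in F_*$ has $z=z(a)\notin W$, then a suitable coordinate and sign give
$$\langle v,z\rangle=\langle\hat\vartheta-\vartheta,\Pi z\rangle+3\eta d\|\Pi z\|_\infty>0.$$
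Since $v$ vanishes on $W$, that call enlarges $W$. After at most $d$ enlargements, no call enlarges $W$, and hence $W\supseteq z(F_*)$. The function $\langle\Pi\hat\vartheta,z(a)\rangle$ is then zero on $F_*$ and negative elsewhere. Adding a large multiple of it to any objective gives the required oracle. □

### 5.2. The hard arm sets

Fix a Boolean formula in $q\ge2$ variables and an integer $N$ such that $\Lambda=2^{N+1}-1\ge q$. We identify arms with subsets of a ground set $E$, which consists of two kinds of blocks.

- There are $N$ *chain blocks* $C_1,\dots,C_N$. Each has one element for each of the $2q$ literals.
- There are $2q$ *hint blocks* $H_\ell$, indexed by the literals. Each has one element for each literal and two extra elements. Their union is $H$.

With the constant coordinate and padding by zeros, any dimension $d\ge1+2qN+2q(2q+2)$ is possible.

Put $R=2q(q+1)$. An $R$-subset $y$ of $H$ is *balanced* if it has $q+1$ elements in each hint block. It is *nearly balanced* if $\sum_\ell[|y\cap H_\ell|-q-1]_+\le q-1$. These two families are the bases of matroids with rank functions
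$$\mathrm{bal}(S)=\sum_\ell\min\{|S\cap H_\ell|,q+1\},\qquad \mathrm{near}(S)=\min\{|S|,\ \mathrm{bal}(S)+q-1,\ R\}.$$
The first is a partition matroid. The second is its union with a uniform matroid of rank $q-1$, truncated to rank $R$ [20].

A *visible arm of type* $u\in\{0,\dots,N\}$ is any set $a$ with
$$|a\cap C_v|=q+2\cdot\mathbf 1\{v=u+1\}-\mathbf 1\{v=u\}\qquad(1\le v\le N)$$
such that $a\cap H$ is balanced if $u=0$ and nearly balanced if $u\ge1$. The arms of type $u$ are the bases of a direct sum of matroids, whose rank function we denote by $\mathrm{rk}_u$.

For an assignment $x$, let $c(x)$ be its set of $q$ true literals. Let $h_x$ contain the copy of $c(x)$ in every block, together with the two extra elements of $H_\ell$ for each $\ell\in c(x)$. The arm set consists of all visible arms and the *hidden arms* $h_x$ for which $x$ satisfies the formula.

Consider the vectors $(|a\cap C_v|-q)_{v\le N}$ of the $N+1$ types. The coefficients of any linear relation among them are proportional to $(2^u)_u$. So these vectors are affinely independent, and the origin has barycentric coordinates $\lambda_u=2^u/\Lambda$. Barycentric coordinates thus define affine functions $\pi_0,\dots,\pi_N$ of the arm, with sum 1, such that
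$$\pi_u(a)=\mathbf 1\{a\text{ has type }u\}\ \text{ for visible }a,\qquad \pi_u(h_x)=\lambda_u.$$

For $S\subseteq E$, define
$$\sigma_S(a)=\sum_u\mathrm{rk}_u(S)\pi_u(a)-|a\cap S|.$$
The function $\sigma_E$ vanishes on all visible arms and on every $h_x$.

Any weight vector can be written as $w=t_E\mathbf 1_E+\sum_St_S\mathbf 1_S$, where $S$ ranges over the proper upper level sets of $w$ and $t_S>0$. By the greedy algorithm, the best weight of type $u$ is $M_u=t_E\mathrm{rk}_u(E)+\sum_St_S\mathrm{rk}_u(S)$. Hence, for any number $M$ and every arm $a$,
$$M-\langle w,a\rangle=\sum_u(M-M_u)\pi_u(a)+\sum_St_S\sigma_S(a).\tag{5}$$

The next lemma shows that a hidden arm can beat all visible arms only under weights that essentially spell it out.

**Lemma 4** *From $w$ alone, one can list in polynomial time at most $d^3$ assignments that include every $x$ with $\langle w,h_x\rangle>\max_uM_u$. In particular, the formula yields a polynomial-time oracle.*

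**Proof** By (5) with $M=\max_uM_u$, such an $x$ has $\sigma_S(h_x)<0$ for one of at most $d$ level sets $S$. We associate with $S$ the following sets of literals, called its *readings*. Each block gives the set of literals whose copies in that block lie in $S$. The last reading is $\{\ell:|S\cap H_\ell|>q+1\}$.

There are at most $d$ readings. It is therefore enough to show that $c(x)$ differs from one of them in at most one literal. The number $\sigma_S(h_x)$ is a sum of one term for each chain block and one term for $H$, and some term is negative.

*A chain block $C_v$.* Let $n=|S\cap C_v|$, and let $n_u\in\{q-1,q,q+2\}$ be the number of elements that type $u$ has in $C_v$. The term is
$$\sum_u\lambda_u\min\{n,n_u\}-|h_x\cap S\cap C_v|.$$
The sum equals $n$ if $n\le q-1$, and equals $q$ if $n\ge q+2$. In both cases the term is nonnegative. If $n\in\{q,q+1\}$, the sum is at least $q-1$. A negative term then forces $S$ to contain the copy of $c(x)$, so this reading has at most one extra literal.

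*The hint part.* Put $y=h_x\cap H$ and $S'=S\cap H$. The term is
$$\lambda_0\mathrm{bal}(S')+(1-\lambda_0)\mathrm{near}(S')-|y\cap S'|.$$
We have $0\le\mathrm{near}-\mathrm{bal}\le q-1$ and $\lambda_0\le1/q$. By integrality, a negative term implies both $|y\cap S'|>\mathrm{bal}(S')$ and $|y\cap S'|\ge\mathrm{near}(S')$. There are three cases.

- If $\mathrm{near}(S')=|S'|$, then $S'\subseteq y$. Since $|S'|>\mathrm{bal}(S')$, some block contains at least $q+2$ elements of $S'$. There $S'$ and $y$ agree, and the reading is $c(x)$.
- If $\mathrm{near}(S')=R$, then $y\subseteq S'$. Since $\mathrm{bal}(S')<R$, some block contains at most $q$ elements of $S'$. Again $S'$ and $y$ agree there.
- Otherwise $|y\cap S'|-\mathrm{bal}(S')\ge q-1$. A block with $\ell\in c(x)$ contributes at most 1 to this difference, and at most 0 if $\ell$ is outside the last reading. Any other block contributes at most 0, and at most $-1$ if $\ell$ is in the last reading. So that reading has at most one error.

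The oracle finds a best visible arm greedily and tests the listed assignments against the formula. It returns the best satisfying $h_x$ if that arm is strictly better, and the visible arm otherwise. □

**Lemma 5** *If the formula has exactly one satisfying assignment, the slack ratio is at most $2d^2\Lambda$.*

**Proof** Let $h$ be the hidden arm and $s$ a slack function. By (5), $s$ is a positive combination of functions $\psi_k$, each of the form $\pi_u$ or $\sigma_S$. On visible arms, each $\psi_k$ takes integer values in $[0,d]$, so it vanishes on the visible arms of the facet. Its value at $h$ is a multiple of $1/\Lambda$ in $[-d,d]$.

If $s(h)>0$, all the $\psi_k$ vanish on the facet. If $s(h)=0$, the positive and negative contributions at $h$ cancel. Pairing them expresses $s$ as a nonnegative combination of those $\psi_k$ that vanish at $h$ and of the functions
$$\psi_k(h)\psi_{k'}-\psi_{k'}(h)\psi_k,\qquad \psi_k(h)>0>\psi_{k'}(h).$$
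All of these vanish on the facet.

In either case, one of the functions obtained is not identically zero on $\mathcal A$. Since it vanishes on the facet, it is proportional to $s$. Its values on $\mathcal A$ are multiples of $1/\Lambda$ of magnitude at most $2d^2$. □

### 5.3. Lower bounds

In this subsection, $0<\epsilon\le1/8$, $T\ge\epsilon^{-2}$ and $\kappa\ge1$. We use the fact that two $\{-1,1\}$-valued distributions with means $\mu,\mu'\in[-1/4,1/4]$ have relative entropy at most $2(\mu-\mu')^2$.

We begin with the statistical bound, which is a standard two-point argument (compare [4, 5]). Sets of two arms have slack ratio 1.

**Lemma 6** *If a learner has $\mathrm E[\mathrm{Reg}^1_\epsilon]\le\epsilon T/8$ on all two-armed instances, then on one of them $\mathrm E[\mathrm{Reg}^2]>\max\{c_1\sqrt T,1/(256\epsilon^2)\}$, where $c_1>0$ is an absolute constant.*

**Proof** With a constant first objective, the term $c_1\sqrt T$ is the classical MAB bound [22].

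For the other term, give arm $b$ the means $(0,1)$ and arm $a$ the means $(\pm2\epsilon,0)$. Let the first reward be $\{-1,1\}$-valued and the second noiseless. Under the minus sign, $\mathrm{Reg}^2$ is the number $n_a$ of selections of $a$. If $\mathrm E_-[n_a]\le1/(256\epsilon^2)$, the relative entropy between the two histories is at most $1/8$. Pinsker's inequality gives $\mathrm E_+[n_a]\le T/256+T/4<T/2$. Hence $\mathrm E_+[\mathrm{Reg}^1_\epsilon]>\epsilon T/2$, a contradiction. □

Put $c_0=\frac12\min\{c_1,2^{-13}\}$. We say that a learner *succeeds* at $(d,T,\epsilon,\kappa)$ if, on every instance of dimension $d$ and slack ratio at most $\kappa$,
$$\mathrm E[\mathrm{Reg}^1_\epsilon]\le\epsilon T/8\qquad\text{and}\qquad \mathrm E[\mathrm{Reg}^2]\le c_0\big(\sqrt T+\Phi/d^3\big).$$

**Theorem 3** *(a) Let $q=\lfloor\sqrt d/3\rfloor\ge3$ and $T\le2^q$. A learner that accesses $\mathcal A$ only through at most $2^q/(8d^3)$ oracle calls does not succeed.*

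*(b) Let $T,1/\epsilon,\kappa$ be rational-valued functions of $d$ that are bounded by a polynomial in $d$ and computable in time polynomial in $d$. If an efficient learner succeeds for all large $d$, then NP = RP. This holds even if the learner receives a polynomial-size description of $\mathcal A$ from which the oracle can be evaluated in polynomial time.*

**Proof** Suppose that a learner succeeds, with $q=\lfloor\sqrt d/3\rfloor\ge3$ and $T\le2^q$. We show that it finds a hidden arm even when the rewards are generated without knowledge of that arm.

*Parameters.* Put $\zeta=\min\{\kappa,\epsilon\sqrt T\}$, so that $\Phi=\zeta/\epsilon^2$. Success gives $\mathrm E[\mathrm{Reg}^2]\le\max\{c_1\sqrt T,\Phi/(2^{13}d^3)\}$. By Lemma 6, the second term must be the larger one, and it must exceed $1/(256\epsilon^2)$. Thus $\zeta>32d^3$, and on every admissible instance
$$\mathrm E[\mathrm{Reg}^2]\le\Phi/(2^{13}d^3).\tag{6}$$

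Take the largest $N$ with $\Lambda\le\zeta/(2d^2)$. Then $\Lambda\ge\zeta/(6d^2)\ge4q$ and $N\le\log_2T\le q$. The construction fits in dimension $d$, because $6q^2+4q+1\le9q^2$.

Use a formula whose only solution is $x$. By Lemma 5, the slack ratio is at most $\kappa$. Set
$$\xi=4\epsilon/\Lambda,\qquad T_0=\lfloor(8\xi q)^{-2}\rfloor.$$
Then $\xi q\le1/8$ and $1\le T_0\le T/2$. Since $q^2\le d/9$,
$$\frac{T_0}{4\Lambda}\ge\frac{\Lambda}{2^{13}\epsilon^2q^2}\ge\frac{\Phi}{2^{13}d^3}.\tag{7}$$

*Two environments.* Let
$$G(a)=\sum_{\ell\in c(x)}\big(|a\cap H_\ell|-q-1\big).$$
This function is zero on type 0, has magnitude at most $q-1$ on the other types, and equals $q$ at $h_x$.

In both environments, the second reward is $\pi_0(a)$ without noise. The first reward is $\{-1,1\}$-valued, with mean
$$-2\epsilon\pi_0(a)\ \text{ under }P_0,\qquad -2\epsilon\pi_0(a)+\xi G(a)\ \text{ under }P_1.$$
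All first means lie in $[-1/4,1/4]$.

Under $P_1$, the first mean is $\xi(q-1/2)$ at $h_x$, at most $\xi(q-1)$ on types $u\ge1$, and $-2\epsilon$ on type 0. Hence $a_*=h_x$. Arms of type 0 have $\Delta^1_{a,\epsilon}\ge\epsilon$, and all other visible arms have $\Delta^2_a=1/\Lambda$.

*The learner finds $h_x$.* Let $\mathcal H$ be the event that $h_x$ occurs among the first $T_0$ selections that are not of type 0. If $\mathcal H$ fails, then either type 0 is selected at least $T/2$ times, or the other visible types are selected at least $T_0$ times. Under $P_1$, the first alternative gives $\mathrm{Reg}^1_\epsilon\ge\epsilon T/2$, and the second gives $\mathrm{Reg}^2\ge T_0/\Lambda$. By Markov's inequality, success, (6) and (7), each has probability at most $1/4$. So $P_1(\mathcal H)\ge1/2$.

Stop the history at the $T_0$th selection that is not of type 0, or at round $T$ if that comes first. The stopped history determines $\mathcal H$. Arms of type 0 have the same reward law in both environments, so the chain rule bounds the relative entropy between the stopped histories by $2T_0(\xi q)^2\le1/32$. Pinsker's inequality gives
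$$P_0(\mathcal H)\ge3/8.\tag{8}$$

*Part (a).* Use the oracle of Lemma 4, and let $Q$ be the bound on the number of calls. Consider a reference run with the rewards of $P_0$ and no hidden arm. Stop it if it selects a vector that is not a visible arm or attempts more than $Q$ calls. Its oracle lists and its final selection name at most $Qd^3+1$ assignments.

The actual run can be coupled with this run so that $\mathcal H$ occurs only if $x$ is one of these assignments. The reference run does not depend on $x$. Averaging over a uniform $x$ gives $P_0(\mathcal H)\le(Qd^3+1)/2^q\le1/4$, which contradicts (8).

*Part (b).* Given a 3-CNF formula with $q$ variables, put $d=9q^2$. For large $q$, we have $T\le2^q$. By Lemma 4, the oracle can be simulated in polynomial time, and the learner may be given the formula as the description of $\mathcal A$. The rewards of $P_0$ can be sampled with negligible error, without knowing any solution.

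By (8), this simulation finds the solution of every large uniquely satisfiable formula with probability at least $1/3$. The Valiant–Vazirani theorem [23] states that a randomized polynomial-time algorithm with this property implies NP = RP. □

FLEX meets the requirement $\mathrm E[\mathrm{Reg}^1_\epsilon]\le\epsilon T/8$ once $\epsilon^2T$ exceeds a fixed polynomial in $d$ and $\log T$. In this range, Theorems 1 and 3 match up to such polynomial factors.

**Corollary 1** *Assume NP ≠ RP.*

*(a) Fix a rational $\beta\ge0$, and consider arm sets with slack ratio at most $T^\beta$. The infimum of the exponents $p$ for which an efficient learner guarantees*
$$\max\{\mathrm E[\mathrm{Reg}^1_0],\mathrm E[\mathrm{Reg}^2]\}\le\mathrm{poly}(d)\,T^p$$
*is $\min\{(2+\beta)/3,\ 3/4\}$. Over all arm sets it is $3/4$. With unlimited computation it is $2/3$ in every case.*

*(b) No efficient learner bounds both $\mathrm E[\mathrm{Reg}^1_\epsilon]$ and $\mathrm E[\mathrm{Reg}^2]$ by $\mathrm{poly}(d,\log T)\big(\sqrt T+\mathrm{poly}(1/\epsilon)\big)$ on all arm sets.*

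**Proof** (a) Take $\kappa=T^\beta$ and $\epsilon=\min\{(\kappa/T)^{1/3},T^{-1/4}\}$, rounded to rationals within constant factors. Both $\Phi$ and $\epsilon T$ then have order $\min\{\kappa^{1/3}T^{2/3},T^{3/4}\}$. Theorem 1 and (1) give the upper bound, which also holds for $\kappa=\infty$.

A learner with a smaller exponent would succeed at $T=d^C$ for a large constant $C$ and all large $d$, contrary to Theorem 3(b). For unlimited computation, take $\epsilon=T^{-1/3}$ and use the exhaustive variant and Lemma 6.

(b) Take $\kappa=T$ and $\epsilon$ of order $T^{-\alpha}$, with a rational $\alpha\in(0,1/4)$ so small that the polynomial in $1/\epsilon$ is $O(\sqrt T)$. Both $\epsilon T$ and $\Phi$ then exceed $\sqrt T$ by a power of $T$. The learner would again succeed at $T=d^C$ for large $C$. □

## 6. Application to multiuser multirate multichannel communication

Consider a multiuser version of the radio model in [1]. An allocation gives each secondary user at most one channel and a rate on that channel, and gives each channel to at most one user. The first reward is minus the number of undetected collisions with primary users, and the second is the total throughput. Both are scaled to $[-1,1]$.

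If the channels do not interfere with one another, both means are linear in the indicators of the user–channel–rate triples. The allocations are the matchings of a bipartite multigraph. The oracle is thus a maximum-weight matching algorithm, and $\kappa(\mathcal A)=1$.

By Theorem 1, FLEX runs in polynomial time and has regrets $\tilde O(d^3/\epsilon)$ and $\tilde O(d^{3/2}\sqrt T+d^4/\epsilon^2)$, where $d-1$ is the number of triples. The face step has a direct interpretation in this model. It deletes triples with a large reduced cost, and it requires users and channels with a large dual price to be matched. Throughput is then learned over the remaining matchings.

## 7. Conclusion

For two linear objectives over binary allocations, we determined the worst-case lexicographic regret of polynomial-time learners, assuming NP ≠ RP and ignoring factors polynomial in $d$ and $\log T$. Efficiency multiplies the statistical cost $1/\epsilon^2$ by the slack ratio, until the result reaches the cost $\sqrt T/\epsilon$ of scalarization. The lower bound is a worst case over arm sets with a given slack ratio, so individual sets with a large ratio may be easier. The optimal dependence on $d$, and adaptation to an unknown slack ratio, remain open.
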